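# Limiting roundoff error of a randomly scaled double exponential method for the matrix sign function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the roundoff error of the double exponential method for the matrix sign function can be reduced by taking more sample points. We show that it can, if the data are rescaled at random at each point. All matrix products and Gaussian eliminations use rounding to nearest with unit roundoff $\mathbf u$, and no statistical model of their errors is assumed. The remaining $O(n^2)$ operations per point are taken to be exact. For fixed $n\ge2$, almost every real matrix rounded to working precision, and sufficiently small $\mathbf u$, the root mean square roundoff error is of order $\mathbf u\sqrt h$ for prescribed step sizes $\mathbf u^{1/2-\varepsilon}\le h\le1$. As $h\to0$, the computed matrix converges in mean square. The error of the limit is asymptotic to $\mathbf u^{5/4}$ times an explicit nonzero matrix.

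## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ have no eigenvalue on the imaginary axis. The *matrix sign function* $\operatorname{sign}(A)$ acts as $I$ on the invariant subspace belonging to the right half-plane and as $-I$ on the one belonging to the left half-plane. It is used to solve matrix equations and to split spectra [1]. An alternative to Schur's and Newton's methods starts from
$$
\operatorname{sign}(A)=\frac2\pi\int_0^\infty (t^2I+A^2)^{-1}A\,dt. \tag{1}
$$
Nakaya and Tanaka proposed to evaluate (1) by the double exponential (DE) formula [2]; see [3].

Miyashita, Kudo and Yamamoto [3] analyzed the roundoff error of this *DE-based method* for diagonalizable $A$. They add the norms of the errors at the sample points. The resulting bound is proportional to $\mathbf u$, quartic in the condition number of the eigenvectors, and does not improve when the step size $h$ decreases. They also observed that a smaller $h$ does not restore the lost accuracy.

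A quadrature sum is, however, a weighted average of separately computed matrices. Can it be made to average out its own rounding errors, and what is left if it does? One obstacle is that the same error may occur at every point. For example, if $A^2$ is replaced once by a computed product $\hat C$ and everything else is exact, the sums converge to $\hat C^{-1/2}A$.

In this paper, we insert $n+4$ random scale factors at each sample point. They cancel in exact arithmetic. Under the conventions of Section 2, with input $\bar A=fl(A)$, we prove for $n\ge2$, almost every $A$ and small $\mathbf u$ that the computed sum has a limit $\hat S_0$ as $h\to0$. As $\mathbf u\to0$, this limit satisfies
$$
\hat S_0-\operatorname{sign}(\bar A)=c_*\,\mathbf u^{5/4}\,\Omega A+O(\mathbf u^{13/10-\varepsilon}). \tag{2}
$$
Here $A^2=(c_{jk})$, the matrix $\Omega$ is diagonal, $\zeta$ is the Riemann zeta function, and
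$$
\Omega_{jj}=\sum_{k\ne j}\frac{\operatorname{sgn}(c_{jk}c_{kj})}{|c_{jk}c_{kj}|^{1/4}},\qquad
c_*=\frac{8(2^{5/4}-1)(1-2^{-1/4})\,\zeta(-\frac14)}{5\pi\log2}\simeq-0.0516 .
$$
Thus the whole error of order $\mathbf u$ disappears. The leading term that remains comes from $t\approx\mathbf u^{-1/4}$, where the linear systems are almost perfectly conditioned.

Cancellation of rounding errors is usually assumed, as in the model of Higham and Mary [5], or enforced by randomizing every operation, as in stochastic rounding [6] and Monte Carlo arithmetic [7]. For deterministic rounding, the closest work known to us is that of Voevodin [8, 9]. He studied limiting distributions of the errors in matrix computations, taken over random data. We need the mean error for a fixed matrix, together with a rate of convergence. More recently, McLaughlin, Holton and Choi [10] showed that stochastic rounding errors average out in Gram matrices, while the bias of rounding to nearest with fixed scales can persist. Sao et al. [11] use rescaling to improve quantized matrix products, with an error identity that is exact under dither or stochastic rounding. Our main tool is the large sieve, in a form that combines arguments of Gallagher [12] and of Bombieri and Iwaniec [13].

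Section 2 defines the scaled method. Section 3 analyzes it and ends with the precise theorem. An example is given in Section 4 and conclusions in Section 5. Four lemmas are proved in the Appendix.

## 2. DE-based method with random scaling

Let $\mathbb F$ be the set of binary floating-point numbers with a $p$-bit significand and unbounded exponent, and let $\mathbf u=2^{-p}$. The map $fl$ rounds to nearest, with ties to even, and acts entrywise on matrices. We write $\Sigma(z_0,\dots,z_m)$ for the result of rounding each $z_j$ and adding from left to right, with a rounding after each addition. The computed product $G\odot H$ has entries $\Sigma(g_{i1}h_{1j},\dots,g_{in}h_{nj})$.

In order to let $p$ vary, we fix a real matrix $A$ and take $\bar A=fl(A)$ as the input. With $Y(t)=(t^2I+\bar A^2)^{-1}\bar A$ and $\phi(x)=\exp(\frac\pi2\sinh x)$, the exact DE sum is
$$
S_{h,N}=\frac2\pi h\sum_{k=-N}^{N}Y(\phi(kh))\,\phi'(kh). \tag{3}
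$$

At a sample point $t$, put $\tau=\min(1,t^{-2})$. Draw real numbers $\sigma_1,\sigma_2,\sigma_3,s,d_1,\dots,d_n$ from the density $1/(x\log2)$ on $[1,2]$, independently of each other and of those at other points. Let $D=\operatorname{diag}(d_1,\dots,d_n)$.

1. Set $\tilde C=\bigl(fl(\sigma_1\bar A)\odot fl(\sigma_2\bar A)\bigr)/(\sigma_1\sigma_2)$ and $\tilde B=\tau(t^2I+\tilde C)$.
2. Solve $fl(D\tilde B)X=fl(s)I$ in $\mathbb F$ by Gaussian elimination with partial pivoting. Call the result $\hat X$.
3. Set $\hat Y(t)=\tau\bigl(\hat X\odot fl(\sigma_3D\bar A)\bigr)/(s\sigma_3)$.

The computed sum $\hat S_{h,N}$ is (3) with $\hat Y$ in place of $Y$. The scalar functions, the scalings, the addition of $t^2I$ and the sum over $k$ are taken to be exact, apart from the roundings shown. These operations cost $O(n^2)$ per point. The dominant error $E_1$ in [3] is defined under similar conventions.

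Step 2 uses the textbook order of operations. In the absence of interchanges, the factorization is
$$
\begin{aligned}
\hat m_{ij}&=\Sigma(d_i\tilde b_{ij},\,-\hat u_{1j}\hat l_{i1},\dots,-\hat u_{rj}\hat l_{ir}),\qquad r=\min(i,j)-1,\\
\hat u_{ij}&=\hat m_{ij}\quad(j\ge i),\qquad \hat l_{ij}=fl(\hat m_{ij}/\hat u_{jj})\quad(j<i).
\end{aligned}\tag{4}
$$
The $j$th column $(\hat x_i)$ of $\hat X$ is obtained from $\hat y_i=0$ for $i<j$, $\hat y_j=fl(s)$, and
$$
\begin{aligned}
\hat y_i&=\Sigma(-\hat l_{ij}\hat y_j,\dots,-\hat l_{i,i-1}\hat y_{i-1})\qquad(i>j),\\
\hat r_i&=\Sigma(\hat y_i,\,-\hat u_{in}\hat x_n,\dots,-\hat u_{i,i+1}\hat x_{i+1}),\qquad \hat x_i=fl(\hat r_i/\hat u_{ii}).
\end{aligned}\tag{5}
$$

## 3. Roundoff error analysis

Almost every real matrix lies in the interior of a closed box $Q$ with rational corners that has two properties.

- The entries $a_{ij}$ and the partial sums $\sum_{k\le r}a_{ik}a_{kj}$, $1\le r\le n$, do not vanish on $Q$.
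- The map $A\mapsto C\equiv A^2$ is a diffeomorphism on a neighborhood of $Q$.

Indeed, the Jacobian of this map is the nonzero polynomial $\prod_{i,j}(\lambda_i+\lambda_j)$, where the $\lambda_i$ are the eigenvalues of $A$. This also shows that no matrix in $Q$ has an eigenvalue on the imaginary axis. There are countably many such boxes, so we fix one and assume that $p$ is large.

We write $\|\cdot\|$ for the Frobenius norm, $\mathbb E$ for the mean over the scale factors, and $\langle\cdot\rangle$ for the mean over $A$ uniformly distributed in $Q$. The letter $K$ and the symbol $O(\cdot)$ refer to constants that depend only on $n$, $Q$ and $\varepsilon$, and $K$ may change from line to line. The notation $a\lesssim b$ means $a\le Kp^Kb$.

### 3.1 Sources of roundoff errors

Let $B=\tau(t^2I+C)$ and $\bar B=\tau(t^2I+\bar A^2)$. Both $B$ and $B^{-1}$ are bounded uniformly in $t$, and $\bar B$ and $\tilde B$ differ from $B$ by $O(\mathbf u\tau)$. Standard error analysis [4, §3.5 and Theorem 9.4] gives
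$$
\hat X=sB^{-1}D^{-1}+O(\mathbf u),\qquad \|\hat Y(t)-Y(t)\|\le K\tau\mathbf u. \tag{6}
$$

Choose $t_0\ge1$ large. For $t\ge t_0$ we have $B=I+\tau C$, and no interchanges occur. We call a quantity in (4) or (5) *off-diagonal* if $i\ne j$. Each of its terms contains an off-diagonal factor. By induction, it is $O(\tau)$ and differs by $O(\mathbf u\tau)$ from its value in the exact solution of $DBX=sI$. For $t<t_0$, we have $\tau\ge1/K$, so powers of $\tau$ can be absorbed into $K$.

The error consists of a fluctuation and a mean. For $h\le1\le Nh$, the fluctuation satisfies
$$
K^{-1}\mathbf u^2h\le\mathbb E\|\hat S_{h,N}-\mathbb E\hat S_{h,N}\|^2\le K\mathbf u^2h. \tag{7}
$$
To see this, note that the variances at different sample points add, and that $\tau\phi'(x)=\frac\pi2\cosh x\,e^{-\frac\pi2|\sinh x|}$ at $t=\phi(x)$. The upper bound then follows from (6). For the lower bound, fix all factors except $\sigma_3$. The interval $[1,2]$ splits into at most $K/\mathbf u$ intervals $J$ on which $\sigma_3\hat Y$ is a constant of norm at least $\tau/K$. The variance of $\hat Y$ is therefore at least $K^{-1}\tau^2\sum|J|^3\ge K^{-1}\tau^2\mathbf u^2$. We sum this over $|kh|\le1$.

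For the mean, put $\hat W=\hat XD/s$ and write
$$
\mathbb E\hat Y(t)-Y(t)=\tau\,(F_1\bar A+F_2\bar A+F_3), \tag{8}
$$
where
$$
F_1=\mathbb E(\tilde B^{-1}-\bar B^{-1}),\qquad F_2=\mathbb E(\hat W-\tilde B^{-1}),\qquad F_3=\mathbb E(\hat Y/\tau-\hat W\bar A).
$$
These are the mean errors of the three steps, and each is $O(\mathbf u)$. We evaluate them separately.

### 3.2 Evaluation of the error in one sum

Let $\sigma$ be a scale factor. Rounding errors integrate to zero between consecutive floating-point numbers, so integration by parts gives
$$
\mathbb E\,[fl(\sigma a)/\sigma]=a+O(\mathbf u^2)\qquad(|a|\le K). \tag{9}
$$
The other operations form sums with terms
$$
z_0=\sigma b(\omega),\qquad z_j=f_j^{\pm1}\,w_j(\sigma,f,\omega)\quad(1\le j\le m).
$$
Here $f\in\mathbb F^q$, $m\le q\le n^2$, each exponent is fixed, and $\omega$ is a further parameter. The term $z_0$ may be absent. A division is a sum with one term. Define the *local error* $e=\Sigma(z)-\sum_jz_j$ and
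$$
\beta(f,\omega)=\sup_J\Bigl|\int_Je\,d\sigma\Bigr|,
$$
where $J$ ranges over the subintervals of $[1,2]$. By the second mean value theorem, the mean over $\sigma$ of $1_J\,e/\sigma$ is at most $K\beta$ in modulus.

Now let $(f,\omega)$ be random. Suppose that numbers $v_j(f,\omega)$, an event $\mathcal G$ and a threshold $\mathbf u\le\lambda\le1$ satisfy the following conditions.

- **(H1)** For each $j$, the functions $w_1,\dots,w_j$ and $v_j$ do not depend on $f_j$.
- **(H2)** On $\mathcal G$, the numbers $b$, $f_k$, $f_j^{\pm1}$ and $v_j$ are at most $K$ in modulus, and $|w_j-\sigma v_j|\le K\mathbf u$ for all $\sigma\in[1,2]$.
- **(H3)** On $\mathcal G$, all $f_k$, and all terms and partial sums of $b+\sum_jf_j^{\pm1}v_j$, are at least $\lambda$ in modulus.
- **(H4)** There is a measure $\mu$ of mass at most $K$ such that $\Pr(\mathcal G,\ f=f^0,\ \omega\in\cdot)\le\mathbf u^q\mu(\cdot)$ for every $f^0\in\mathbb F^q$.

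Then Lemma 2 in the Appendix gives
$$
\text{mean of }\beta\,1_{\mathcal G}\ \lesssim\ \mathbf u\bigl(\mathbf u^{1/3}+\sqrt{\mathbf u/\lambda}\bigr). \tag{10}
$$
Condition (H4) is only an upper bound. It allows $f$ to be the result of an earlier computation whose last bits have an unknown distribution.

### 3.3 Evaluation of $F_1$ and $F_3$

Consider entry $(i,j)$ of the product in Step 1. Take $\sigma=\sigma_2$, let $f$ be row $i$ of $fl(\sigma_1\bar A)$, and let $\omega$ be column $j$ of $A$. Put $w_k=fl(\sigma_2\bar a_{kj})$ and $v_k=\bar a_{kj}$. By the choice of $Q$, (H1)–(H3) always hold with $\lambda=1/K$.

Given $\omega$, prescribing $f_j=fl(\sigma_1\bar a_{ij})$ confines $\sigma_1$ to an interval of length $K\mathbf u$. Prescribing the other $f_k$ then confines each $a_{ik}$ to such an interval. Hence (H4) holds. By (9) and (10), $\langle\|\mathbb E\tilde C-\bar A^2\|\rangle\lesssim\mathbf u^{4/3}$. Since $\tilde B^{-1}-\bar B^{-1}=-\tau\bar B^{-1}(\tilde C-\bar A^2)\bar B^{-1}+O(\mathbf u^2)$, we obtain
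$$
\langle\|F_1\|\rangle\lesssim\mathbf u^{4/3}. \tag{11}
$$

Next, consider entry $(i,j)$ of the product in Step 3. Take $\sigma=\sigma_3$, let $f$ be row $i$ of $\hat X$, and let $\omega$ consist of $D$ and column $j$ of $A$. Put $v_k=d_k\bar a_{kj}$ and $w_k=fl(\sigma_3v_k)$. Conditions (H1) and (H2) are clear.

Let $\xi$ be row $i$ of $(B^{-1}-I)/\tau$. We claim that, given $\omega$, this bounded vector has density at most $K$. Its derivative with respect to $A$ in a direction $V$ is
$$
-(rAV+rVA)B^{-1},\qquad r=e_i^{\top}B^{-1}.
$$
The rows $r$ and $rA=e_i^\top AB^{-1}$ are independent, because $n\ge2$ and $A$ has no zero entry. As $V$ ranges over the matrices with zero $j$th column, $rAV$ and $rV$ are therefore arbitrary rows with zero $j$th entry. Since $a_{kj}\ne0$ for $k\neq j$, the derivative is onto. The map $A\mapsto\xi$ and its derivatives extend continuously to $t=\infty$, where the same argument applies. The claim follows from the inverse function theorem and the compactness of $Q\times[0,\infty]$.

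By Section 3.1, $f_kd_k$ equals $s(\delta_{ik}+\tau\xi_k)$, up to $O(\mathbf u)$ for $k=i$ and $O(\mathbf u\tau)$ for $k\ne i$. Prescribe $f$. If $t<t_0$, then for each $s$ the vector $\xi$ is confined to a cube of side $K\mathbf u$. If $t\ge t_0$, then for each $\xi_i$ the same is true of $(s,(\xi_k)_{k\ne i})$. This proves (H4).

Each term and partial sum of $\sum_k(\delta_{ik}+\tau\xi_k)a_{kj}$ is affine in some $\xi_k$, with slope at least $\tau/K$ in modulus. Thus (H3) fails with probability at most $K\lambda/\tau$, and $\beta\le K\mathbf u$ in any case. If $\tau\ge\mathbf u$, we take $\lambda=\tau^{2/3}\mathbf u^{1/3}$ and get from (9) and (10)
$$
\langle\|F_3\|\rangle\lesssim\mathbf u\,(\mathbf u/\tau)^{1/3}. \tag{12}
$$
For $\tau<\mathbf u$, this follows from $F_3=O(\mathbf u)$.

### 3.4 Evaluation of $F_2$

We show that
$$
\langle\|F_2\|\rangle\lesssim\mathbf u\,(\mathbf u/\tau^2)^{1/3}. \tag{13}
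$$
We may assume $\tau^2\ge\mathbf u$, and we put $\lambda=\tau^{4/3}\mathbf u^{1/3}\ge\mathbf u$.

*Pivoting.* For a permutation $\Pi$, let $\mathcal A_\Pi$ be the event that the exact factorization $\Pi DB=LU$ exists with $|l_{ik}|<1$ for all $i>k$. Define $\mathcal B_\Pi$ likewise with $|l_{ik}|\le2$. The events $\mathcal A_\Pi$ form a partition up to a null set. On $\mathcal B_\Pi$, the matrices $L$, $U$ and $U^{-1}$ are bounded. Hence all quantities computed with the fixed order $\Pi$ are within $O(\mathbf u)$ of their exact values.

On $\mathcal A_\Pi$, floating-point pivoting can select another order only if some $|l_{ik}|$ exceeds $1-K\mathbf u$. This has probability $O(\mathbf u)$, because $l_{ik}$ is proportional to a ratio of two scale factors. We may therefore use the order $\Pi$ throughout $\mathcal A_\Pi$, at a cost of $O(\mathbf u^2)$ in $F_2$. We treat $\Pi=I$. Other orders occur only for $t<t_0$ and are handled by renumbering the rows.

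*Reduction to local errors.* With $\Delta=\hat L\hat U-D\tilde B$, we have
$$
\hat W-\tilde B^{-1}=\bigl(\hat X-s(\hat L\hat U)^{-1}\bigr)D/s-\tilde B^{-1}D^{-1}\Delta\tilde B^{-1}+O(\mathbf u^2). \tag{14}
$$
Regard $\hat r_i$ in (5) as a continuation of the sum $\hat y_i$, so that its terms begin with those of $\hat y_i$. There are no such terms for $i<j$, and there is the single term $s$ for $i=j$. If $e',e'',e'''$ are the vectors of local errors of $\hat y,\hat r,\hat x$, then
$$
\hat L\hat y=se_j+e',\qquad \hat U\hat x=\hat y+e''-e'+\operatorname{diag}(\hat u_{ii})\,e'''.
$$
Neither $\hat L$, $\hat U$ nor $\mathcal A_I$ depends on $s$. In the first term of (14), we average over $\sigma=s$ first.

Row $i$ of $\Delta$ is a combination of the local errors in row $i$ of (4), with coefficients $1$ and $\hat u_{jj}$, $j<i$. These coefficients do not depend on $d_i$, and here we average over $\sigma=d_i$ first. The values of $d_i$ allowed by $\mathcal A_I$ form an interval. If it is nonempty, then $\mathcal B_I$ holds for every $d_i\in[1,2]$.

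It thus suffices to bound $\langle\mathbb E\,\beta1_{\mathcal B_I}\rangle$ for each sum and quotient in (4) and (5).

*Conditions (H1) and (H2).* For (5), let $f$ list the $n^2$ nontrivial entries of $\hat L$ and $\hat U$. For row $i$ of (4), let $f$ list the $n(i-1)$ such entries in the earlier rows, and let $\omega$ be row $i$ of $\tilde B$. Define the $v_k$ by running the same recurrences with the same $f$, with $\sigma=1$ and without rounding. Then (H2) holds on $\mathcal B_I$, and $\beta\le K\mathbf u$ there.

In (4), $\hat l_{ik}$ involves only the first $k$ columns of $\hat U$, and $\hat m_{ij}$ does not involve $\hat u_{jj}$ for $j<i$. In (5), $\hat y_k$ involves only the first $k$ rows of $\hat L$, while $\hat x_k$ involves no row of $\hat U$ above the $k$th, and $\hat r_i$ does not involve $\hat u_{ii}$. This proves (H1).

*Condition (H4).* The pair $(C,D)$ has a bounded density on a bounded set. Let $M=DB$. The first $i-1$ rows of $M$, jointly with row $i$ of $C$, have density at most $K\tau^{-(n-1)(i-1)}$. For $t<t_0$, this is seen by fixing $D$. For $t\ge t_0$, fix $c_{kk}$ and change variables from $(d_k,(c_{kj})_{j\ne k})$ to row $k$ of $M$; the Jacobian is $b_{kk}(d_k\tau)^{n-1}$. Likewise, $M$ has density at most $K\tau^{-n(n-1)}$.

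On $\mathcal B_I$, the matrix $\hat L\hat U-M$ is $O(\mathbf u)$ on the diagonal and $O(\mathbf u\tau)$ off it. Prescribing $f$ therefore confines each corresponding row of $M$ to a box of volume $K\mathbf u^n\tau^{n-1}$. The powers of $\tau$ cancel and leave $K\mathbf u^q$.

Finally, row $i$ of $C$, together with $\sigma_1$ and $\sigma_2$, determines $\omega$ up to at most $K$ choices. The reason is that $\sigma_1\sigma_2\tilde c_{ij}\in\mathbb F$ lies within $K\mathbf u$ of $\sigma_1\sigma_2c_{ij}$, and $|c_{ij}|\ge1/K$. Counting all these choices in $\mu$ gives (H4).

*Condition (H3).* Let $\mathcal G\subset\mathcal B_I$ be the event that the nontrivial entries of $L$ and $U$, and all terms and partial sums of the exact computation with $M$ and $s=1$, have modulus at least $K\lambda$. For large $K$ this implies (H3).

Each of these exact quantities is a polynomial with coefficients $\pm1$ and degree at most one in each variable. The variables are the off-diagonal $l_{ik}$ and $u_{kj}$, together with $u_{kk}$ in (4) or $1/u_{kk}$ in (5). Each polynomial has a monomial containing at most two off-diagonal variables. In (4), this holds because the quantities are single entries or, up to sign, sums of distinct products $l_{ik}u_{kj}$. In (5), the monomials correspond to distinct paths through the recurrences and cannot cancel. Every $x_k$, and every $y_k$ with $k\ge j$, is reached by a path with at most one off-diagonal variable.

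The Jacobian of $(L,U)\mapsto LU$ is bounded on $\mathcal B_I$. Hence the variables $l_{ik}/\tau$, $u_{kj}/\tau$ and $u_{kk}^{\pm1}$ are bounded and have a bounded joint density there. In these variables, each polynomial has a coefficient of modulus at least $\tau^2$. Lemma 3 gives $\Pr(\mathcal B_I\setminus\mathcal G)\lesssim\lambda/\tau^2$. With (10), we obtain
$$
\langle\mathbb E\,\beta1_{\mathcal B_I}\rangle\lesssim\mathbf u\bigl(\lambda/\tau^2+\mathbf u^{1/3}+\sqrt{\mathbf u/\lambda}\bigr),
$$
which proves (13).

### 3.5 Evaluation of $F_2$ for large $t$

The bound (13) gives no gain once $\tau^2$ is of order $\mathbf u$. There the updates of the diagonal entries are comparable to the spacing of $\mathbb F$, and a real bias appears. We compute it for each fixed $A\in Q$ and $t\ge t_0$.

The off-diagonal entries of $F_2$ are $O(\mathbf u\tau)$. For the $j$th diagonal entry, write $B=L_0U_0$ and define
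$$
\theta_{jk}=(L_0)_{jk}(U_0)_{kj}\quad(k<j),\qquad \theta_{jk}=-(U_0)_{jk}(B^{-1})_{kj}\quad(k>j).
$$
These functions are analytic in $\tau$ near zero, and
$$
\theta_{jk}=c_{jk}c_{kj}\,\tau^2(1+O(\tau)). \tag{15}
$$
The rounded products added in forming $\hat u_{jj}$ are $-d_j\theta_{jk}+O(\mathbf u\tau^2)$. Those added in forming $\hat r_j$, in column $j$, are $s\theta_{jk}+O(\mathbf u\tau^2)$.

Let $g=2\mathbf u$ be the spacing of $\mathbb F$ in $[1,2]$. Write $[z]$ for the nearest integer and $\rho(z)=[z]-z$. Uniformly in $a\in\mathbb R$, the probability that $sa$ is within $\eta$ of $\mathbb Z+\frac12$ is $O(\eta)$. Indeed, the event is empty if $|a|\le\frac18$ and $\eta<\frac14$, and for $|a|>\frac18$ we use the bounded density of $s$.

Thus, outside an event of probability $O(\tau+\mathbf u)$, the running values of both sums stay in $(1,2)$, and no $d_j\theta_{jk}/g$ or $s\theta_{jk}/g$ is within $K\tau^2$ of $\mathbb Z+\frac12$. In that case,
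$$
\hat u_{jj}=fl(d_j\tilde b_{jj})-g\sum_{k<j}\Bigl[\frac{d_j\theta_{jk}}g\Bigr],\qquad
\hat r_j=w(s)\equiv fl(s)+g\sum_{k>j}\Bigl[\frac{s\theta_{jk}}g\Bigr].
$$
Let $e$ be the local error of the division $w(s)/\hat u_{jj}$. Replacing $B$ by $\tilde B$ changes $\theta_{jk}$ by $O(\mathbf u\tau^2)$. Expanding $\hat W_{jj}=(d_j/s)\,fl(\hat r_j/\hat u_{jj})$ therefore gives
$$
\begin{aligned}
(\hat W-\tilde B^{-1})_{jj}={}&\sum_{k<j}\frac g{d_j}\rho\Bigl(\frac{d_j\theta_{jk}}g\Bigr)+\sum_{k>j}\frac gs\rho\Bigl(\frac{s\theta_{jk}}g\Bigr)\\
&+\frac{fl(s)-s}s-\frac{fl(d_j\tilde b_{jj})-d_j\tilde b_{jj}}{d_j}+\frac{d_j}se+O(\mathbf u\tau+\mathbf u^2).
\end{aligned}
$$
The left side and the explicit terms are always $O(\mathbf u)$, so the exceptional event changes the mean by $O(\mathbf u\tau+\mathbf u^2)$. By (9), the first two terms of the second line have mean $O(\mathbf u^2)$.

To $e$ we apply (10) with $A$ fixed, $q=1$, $f=\hat u_{jj}$, $v_1=1+\sum_{k>j}\theta_{jk}$ and $\lambda=1/K$. Condition (H4) holds because $\hat u_{jj}=d_j(U_0)_{jj}+O(\mathbf u)$. Setting $\psi(\theta)=\mathbb E[(g/s)\rho(s\theta/g)]$, we conclude that
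$$
F_2=\operatorname{diag}\Bigl(\sum_{k\ne j}\psi(\theta_{jk})\Bigr)+O(\mathbf u\tau+p^K\mathbf u^{4/3}). \tag{16}
$$

We integrate this over $t\ge T\equiv\mathbf u^{-1/10}$. Put $\nu=c_{jk}c_{kj}$ and define $y>0$ by $\theta_{jk}=\nu y^4$. By (15), $y$ is analytic in $1/t$, and $t^{-2}|dt|=(1+O(y^2))|dy|$. Since $|\psi|\le\mathbf u$, dropping the term $O(y^2)$ costs $O(\mathbf uT^{-3})$. For each $s$, we then substitute $z=s|\nu|y^4/g$ and obtain
$$
\int_T^\infty\psi(\theta_{jk})\frac{dt}{t^2}
=\frac{\operatorname{sgn}\nu}{|\nu|^{1/4}}\;\mathbb E\Bigl[\Bigl(\frac gs\Bigr)^{5/4}\frac14\int_0^{Z}\rho(z)z^{-3/4}dz\Bigr]+O(\mathbf u^{13/10}),
$$
where $Z\ge\mathbf u^{-3/5}/K$. The inner integral is evaluated in Lemma 4. Also, $\mathbb E(2/s)^{5/4}=4(2^{5/4}-1)/(5\log2)$. The remainder in (16) contributes $O(\mathbf u^{13/10})$, and hence
$$
\frac2\pi\int_T^\infty\tau F_2\,dt=c_*\mathbf u^{5/4}\Omega+O(\mathbf u^{13/10}). \tag{17}
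$$

### 3.6 Total roundoff error

**Theorem.** *Let $n\ge2$ and $0<\varepsilon<1/20$, and consider the method of Section 2.*

(a) *For almost every $A\in\mathbb R^{n\times n}$ and all sufficiently large $p$, the sum $\hat S_{h,N}$ converges in mean square to a nonrandom matrix $\hat S_0$ as $h\to0$ and $Nh\to\infty$. Moreover, $\Omega A\ne0$ and*
$$
\bigl\|\hat S_0-\operatorname{sign}(\bar A)-c_*\mathbf u^{5/4}\Omega A\bigr\|\le\mathbf u^{13/10-\varepsilon}.
$$

(b) *Let $0<h(p)\le1$ and $N(p)\ge1/h(p)$ be prescribed sequences. For almost every $A$ there is a constant $K$ such that, for all sufficiently large $p$,*
$$
K^{-1}\mathbf u\sqrt h\le\bigl(\mathbb E\|\hat S_{h,N}-S_{h,N}\|^2\bigr)^{1/2}\le K\mathbf u\sqrt h+\mathbf u^{5/4-\varepsilon}.
$$

*Proof.* (a) At any given $t$, with probability one, no entry of $D\tilde B$ is zero or a rounding breakpoint. Thus $fl(D\tilde B)$ is locally constant in $t$, and $\mathbb E\hat Y(t)$ is continuous by dominated convergence. Its norm is at most $K\tau$, so its DE sums converge to its integral. By (7), $\hat S_{h,N}$ converges in mean square to
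$$
\hat S_0=\operatorname{sign}(\bar A)+\frac2\pi\int_0^\infty\tau\,(F_1\bar A+F_2\bar A+F_3)\,dt.
$$
From (11)–(13),
$$
\int_0^\infty\tau\langle\|F_1\|+\|F_3\|\rangle\,dt\lesssim\mathbf u^{4/3},\qquad
\int_0^T\tau\langle\|F_2\|\rangle\,dt\lesssim\mathbf u^{4/3}T^{1/3}=\mathbf u^{13/10}.
$$
Together with (17), these give
$$
\bigl\langle\|\hat S_0-\operatorname{sign}(\bar A)-c_*\mathbf u^{5/4}\Omega A\|\bigr\rangle\lesssim\mathbf u^{13/10}.
$$
By Markov's inequality, the asserted bound fails on a fraction at most $Kp^K2^{-\varepsilon p}$ of $Q$. This is summable in $p$, so the Borel–Cantelli lemma applies. Finally, $\Omega_{11}$ is a nonconstant analytic function of $C$ on each open orthant. It therefore vanishes only on a null set.

(b) By (11)–(13) and the bound $O(\mathbf u)$, each $F_i$ satisfies
$$
\langle\|F_i\|\rangle\lesssim\mathbf u\min\{1,(\mathbf u/\tau^2)^{1/3}\}\le\mathbf u\,(\mathbf u/\tau^2)^{1/4-\varepsilon/2}.
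$$
At $t=\phi(x)$, we have $\tau^{1/2+\varepsilon}\phi'(x)=\frac\pi2\cosh x\,\min(t,t^{-2\varepsilon})$. The trapezoidal sums of this function are bounded uniformly for $h\le1$. Hence (8) gives $\langle\|\mathbb E\hat S_{h,N}-S_{h,N}\|\rangle\lesssim\mathbf u^{5/4-\varepsilon/2}$. We apply the Markov and Borel–Cantelli argument again and combine the result with (7). ∎

## 4. An example

For $n=2$, we have $c_{12}c_{21}=a_{12}a_{21}(\operatorname{tr}A)^2$. For almost every $A$, formula (2) becomes
$$
\hat S_0-\operatorname{sign}(\bar A)\sim c_*\mathbf u^{5/4}\,\frac{\operatorname{sgn}(a_{12}a_{21})}{|a_{12}a_{21}|^{1/4}\,|\operatorname{tr}A|^{1/2}}\;A .
$$
Let one real eigenvalue $\lambda_1$ tend to zero, with $A$ bounded and with $a_{12}a_{21}$ and $\operatorname{tr}A$ bounded away from zero. The bound of [3] then grows like $|\lambda_1|^{-3}$, whereas the coefficient above stays bounded. The conditioning still affects the constant in (7), and it affects how small $\mathbf u$ must be before the leading term dominates. We have not tested numerically where this regime begins.

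## 5. Conclusion

We have shown that, with random scaling and exact $O(n^2)$ operations, the DE formula cancels the first-order rounding errors of its matrix products and eliminations for almost every matrix. The error that remains as $h\to0$ has exact order $\mathbf u^{5/4}$. It is caused by the rounding of small diagonal updates in the tail of the integral.

The result is asymptotic for a fixed matrix. It does not cover structured classes of measure zero, such as sparse or symmetric matrices, and the coefficient in (2) is tied to the order of operations in (4) and (5). By (7), reaching the limiting accuracy requires $h$ of order $\sqrt{\mathbf u}$, so we do not claim an advantage in cost over higher precision. It remains to determine the dependence of the constants on $n$, and the limit for the partial fraction variant suggested in [3].

## Appendix A

**Lemma 1.** *Let the points of $\Gamma\subset[1,2]$ be at least $\mathbf u$ apart. Let $a$ and $y$ be measurable functions on a bounded interval $J$, with $|a|\le1$, $y$ real and $|y|\le y_*$. Suppose that $|y(\sigma)-y(\sigma')|\le1$ implies $|\sigma-\sigma'|\le\ell$. Then $G(\gamma)=\int_Ja(\sigma)e^{2\pi\mathrm i\gamma y(\sigma)}d\sigma$ satisfies*
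$$
\mathbf u\sum_{\gamma\in\Gamma}|G(\gamma)|^2\le K(1+\mathbf uy_*)\,\ell\,|J|.
$$

*Proof.* The argument follows [12, 13]. The nonnegative weight $(\sin(\gamma/2)/(\gamma/2))^2$ is bounded away from zero on $[0,3]$. Its Fourier transform is bounded and vanishes outside $[-1,1]$. Expanding the weighted integral of $|G|^2$ gives $\int_0^3|G|^2\le K\ell|J|$. In the same way, $\int_0^3|G'|^2\le Ky_*^2\ell|J|$. Now sum the inequality
$$
\mathbf u|G(\gamma)|^2\le\int_\gamma^{\gamma+\mathbf u}\bigl(|G|^2+2\mathbf u|GG'|\bigr)
$$
over $\Gamma$ and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Under (H1)–(H4), the bound (10) holds.*

*Proof.* Fix $\omega$, and let $\mathcal R$ be the set of $f$ satisfying the inequalities in (H2) and (H3). By (H4), it suffices to bound $\mathbf u^q\sum_{f\in\mathcal R}\beta$. Each coordinate lies in one of $O(p)$ binades $\pm[2^l,2^{l+1})$, and each binade contains $1/(2\mathbf u)$ points of $\mathbb F$. In particular, $\mathbf u^q\#\mathcal R\lesssim1$.

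*Step 1: fixed grids.* Each rounding in $\Sigma(z)$ is applied to a number $\sigma x+O(\mathbf u)$, where $x$ is a term or partial sum in (H3). Outside a set of $\sigma$ of measure $O(\mathbf u/\lambda)$, this number is in the same binade as $\sigma x$. It is then rounded to the nearest multiple of the spacing in that binade, with ties going to even multiples. The exceptional set contributes $O(\mathbf u^2/\lambda)$ to $\beta$, which is within the required bound.

The interval $[1,2]$ splits into $O(1)$ intervals on which the list of spacings is constant. Each spacing is a power of two in $[\mathbf u\lambda,K\mathbf u]$, so at most $Kp^K$ lists occur as $f$ varies. Fix a list, and let $\Phi(z)$ be the local error when those spacings are used for all arguments $z$. It suffices to prove the bound with $\Phi(z(\sigma))$ in place of $e$.

Choose a power of two $P$, with $\mathbf u\le P\le K\mathbf u$, that is at least twice every spacing. Then $\Phi$ is $P$-periodic in each variable. It is also odd, so its mean over a period cell is zero. Moreover, the computed sum $\Phi(z)+\sum z_j$ is nondecreasing in each variable. Hence $\Phi$ has variation at most $2P$ over one period of any variable.

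*Step 2: smoothing.* Put $H=\mathbf u^{-1/3}$. Let $\Phi^\pm(z)$ be the average of $\Phi(z\pm\eta)$ over the vectors $\eta$ with entries in $[0,P/H]$. Monotonicity gives
$$
\Phi^--K\mathbf u/H\le\Phi\le\Phi^++K\mathbf u/H.
$$
We may thus replace $\Phi$ by $\Phi^\pm$ at a cost of $O(\mathbf u^{4/3})$.

The functions $\Phi^\pm$ are continuous and have mean zero. By the bound on the variation and the averaging, their $k$th Fourier coefficient in any one variable has modulus at most
$$
\alpha_k=P\min(|k|^{-1},Hk^{-2})\qquad(k\ne0).
$$
Expand in $z_m$, then expand the constant term in $z_{m-1}$, and so on. This yields
$$
\Phi^\pm(z)=\sum_j\sum_{k\ne0}\alpha_k\,a_{jk}(z_0,\dots,z_{j-1})\,e^{2\pi\mathrm ikz_j/P},\qquad|a_{jk}|\le1.
$$
For $j=0$, the coefficients are constants and $z_0=\sigma b$. Direct integration bounds this part by $K\mathbf u^2/\lambda$.

*Step 3: averaging over $f_j$.* Fix $j\ge1$, $k\ne0$, the coordinates of $f$ other than $f_j$, and a binade for $f_j$ that gives at least one point of $\mathcal R$. On this binade, $f_j^{\pm1}=R\gamma$, where $R$ is fixed and $\gamma$ runs through a $\mathbf u$-separated set $\Gamma\subset[1,2]$. By (H1), the functions
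$$
a(\sigma)=a_{jk}(z_0(\sigma),\dots,z_{j-1}(\sigma)),\qquad y(\sigma)=kRw_j(\sigma)/P
$$
do not depend on $\gamma$.

Put $\Lambda=|kRv_j|$. By (H2) and (H3), we have $\Lambda\ge|k|\lambda/2$ and $|y(\sigma)-\sigma kRv_j/P|\le K|k|$. Lemma 1 therefore applies with $y_*=K\Lambda/\mathbf u$ and $\ell=K|k|\mathbf u/\Lambda$. Writing $G_J$ for its integral over $J$, we get
$$
\mathbf u\sum_{\gamma\in\Gamma}|G_J(\gamma)|^2\le K|J|\,(\mathbf u/\lambda+|k|\mathbf u).
$$
Up to a set of length $2\mathbf u$, any subinterval of $[1,2]$ is a disjoint union of at most two dyadic intervals of each length $2^{-l}$, $0\le l\le p$. Thus
$$
\sup_J|G_J|\le2\mathbf u+2\sum_{l=0}^p\Bigl(\sum_{J\text{ dyadic},\ |J|=2^{-l}}|G_J|^2\Bigr)^{1/2}.
$$
By the Cauchy–Schwarz inequality,
$$
\mathbf u\sum_{\gamma\in\Gamma}\sup_J|G_J(\gamma)|\lesssim\sqrt{\mathbf u/\lambda}+\sqrt{|k|\mathbf u}.
$$
Sum this over the binades and, with weight $\mathbf u^{q-1}$, over the other coordinates. Then sum over $j$ and $k$, using $\sum\alpha_k\lesssim\mathbf u$ and $\sum\alpha_k|k|^{1/2}\le K\mathbf u\sqrt H$. Since $\sqrt{H\mathbf u}=\mathbf u^{1/3}$, we obtain (10). ∎

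**Lemma 3.** *Let $G$ be a real polynomial in $m$ variables, of degree at most one in each. Suppose that its coefficients are at most $R\ge1$ in modulus, and that one is at least $\theta>0$ in modulus. Then, for $\eta>0$, the set $\{x\in[-R,R]^m:|G(x)|\le\eta\}$ has measure at most*
$$
K_{m,R}\,(\eta/\theta)\log^m(2+1/\eta).
$$

*Proof.* We prove the same bound for the integral of $\min(1,\eta/|G|)$, by induction on $m$. The case $m=0$ is clear. Write $G=ax_m+b$, where $a$ and $b$ are polynomials in the other variables, bounded on the cube. Then
$$
\int_{-R}^R\min\Bigl(1,\frac\eta{|ax+b|}\Bigr)dx\le K_{m,R}\log(2+1/\eta)\,\min\Bigl(1,\frac\eta{\max(|a|,|b|)}\Bigr).
$$
If $|b|\ge2R|a|$, this follows from $|ax+b|\ge|b|/2$. Otherwise, substitute $y=ax+b$, and use also the trivial bound $2R$. Now apply the induction hypothesis to whichever of $a$ and $b$ contains the large coefficient. ∎

**Lemma 4.** *For $Z\ge1$,*
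$$
\frac14\int_0^Z\rho(z)z^{-3/4}dz=(1-2^{-1/4})\,\zeta(-\tfrac14)+O(Z^{-3/4}).
$$

*Proof.* The function $\rho$ has a bounded primitive. Hence the integral converges as $Z\to\infty$, with tail $O(Z^{-3/4})$. For integer $Z$, integration by parts turns the left side into
$$
\tfrac45Z^{5/4}-\sum_{k=1}^Z(k-\tfrac12)^{1/4}.
$$
By the Euler–Maclaurin formula, this tends to $-\zeta(-\frac14,\frac12)$, where $\zeta(\cdot,\cdot)$ is the Hurwitz zeta function. The identity $\zeta(x,\frac12)=(2^x-1)\zeta(x)$ completes the proof. ∎
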